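# When the Range Space Is Enough: Optimal Weighting for the Realization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles of a minimal system of known order can be estimated from the range space of a Hankel matrix of Markov parameters, by a singular value decomposition, or from its null space, by least squares. The null-space method has a known optimal weight. We ask whether row and column weights can make the range-space method equally accurate. The data are a fixed number of asymptotically normal Markov parameter estimates with positive definite covariance, and the criterion is the asymptotic covariance of the characteristic polynomial. For single-input single-output systems, we show that optimal weighting is a polynomial factorization problem. If the poles are simple, this gives explicit optimal weights for every covariance and every shape of the Hankel matrix, except for a parity obstruction at real poles. We characterize the obstruction, compute its cost, and show that it occurs for white errors. With at least two inputs, at least two outputs and simple poles, the answer is reversed: for almost every covariance, no shape and no weights are optimal. We also find the loss of the unweighted methods for stable scalar systems with white errors, in the limit of many Markov parameters.

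## I. Introduction

Let $g_j=CA^jB$ be the Markov parameters of the real discrete-time system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

whose order $n$ is known. Unless stated otherwise, the system is single-input single-output (SISO). Two assumptions hold throughout.

**Assumption 1 (System).** System (1) is minimal.

**Assumption 2 (Data).** For a fixed $L>2n$, the vector $g=(g_0,\dots,g_{L-1})^\top$ has an estimate $\hat g$ such that $\sqrt N(\hat g-g)\to\mathcal N(0,P)$ in distribution as $N\to\infty$, with $P\succ0$.

The errors are called *white* if $P$ is a multiple of $I$. Following He, Xu, Ju, Rojas and Hjalmarsson [1], we judge a realization algorithm by its estimate of the coefficients $\alpha=(\alpha_0,\dots,\alpha_{n-1})^\top$ of

$$a(s)=\det(sI-A)=s^n+\alpha_{n-1}s^{n-1}+\dots+\alpha_0 .$$

A *shape* is a pair $(f,m)$ with $f+m=L$ and $f,m\ge n$. It defines the $(f+1)\times m$ Hankel matrix $\mathcal H=(g_{i+j})$. The first $f$ rows and the last $f$ rows of $\mathcal H$ are

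$$H_0=\mathcal O_f\mathcal C_m,\qquad H_1=\mathcal O_fA\,\mathcal C_m, \tag{2}$$

where $\mathcal O_f$ has rows $C,\dots,CA^{f-1}$ and $\mathcal C_m$ has columns $B,\dots,A^{m-1}B$. Hats mark quantities built from $\hat g$.

**Range-Space-Based Realization (RASBR).** Choose real weights $W_1\succ0$ and $W_2\succ0$ of sizes $f$ and $m$. In the Ho–Kalman form [2], [4], let $\hat U\hat S\hat V^\top$ be the rank-$n$ truncated singular value decomposition (SVD) of $W_1^{1/2}\hat H_0W_2^{1/2}$, and set

$$\hat A=\hat S^{-1}\hat U^\top W_1^{1/2}\hat H_1W_2^{1/2}\hat V. \tag{3}$$

In Kung's form [3], take the truncated SVD of $\hat{\mathcal H}W_2^{1/2}$ instead. With $\hat U_0$ and $\hat U_1$ the first and last $f$ rows of $\hat U$, set

$$\hat A=(\hat U_0^\top W_1\hat U_0)^{-1}\hat U_0^\top W_1\hat U_1. \tag{4}$$

**Null-Space-Based Realization (NUSBR).** Take $f=n$, choose $W\succ0$, and set

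$$\hat\alpha=\arg\min_{\beta}\big\|[\beta^\top\ \ 1]\,\hat{\mathcal H}W^{1/2}\big\|. \tag{5}$$

Ordinary least squares (OLS) uses $W=I$. Weighted least squares (WLS) uses $W=(\mathcal T_L^\top P\mathcal T_L)^{-1}$. Here $\mathcal T_k$ is the $k\times(k-n)$ matrix whose columns hold the coefficients of $z^ja(z)$, $0\le j<k-n$.

It is shown in [1] that (4), with $f=n$ and identity weights, is a total least-squares (TLS) solution. It is also shown there that TLS and OLS have the same asymptotic covariance, and that WLS does at least as well. The best weighting of RASBR is left undetermined. A small example shows that the answer depends on the shape.

**Example 1.** Let $A=B=C=1$ and $P=I$. The asymptotic variances of the pole estimate, derived in Section IV, are as follows.

| Shape | Unweighted RASBR | Best weighted RASBR | WLS |
|---|---|---|---|
| $f=m=2$ | $1/4$ | $1/4$ | $1/5$ |
| $f=m=3$ | $2/27$ | $2/35$ | $2/35$ |

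Weighting achieves nothing for the first shape and closes the whole gap for the second. This suggests three questions:

1. How much do the unweighted methods lose against WLS?
2. When can weights remove this loss, and how are they found?
3. Does the answer extend to several inputs and outputs?

### A. Contribution

(1) For SISO systems, we describe the first-order error of an algorithm by one polynomial. NUSBR can produce every admissible polynomial. RASBR produces exactly the products of two polynomials of degrees at most $f-n$ and $m-n$ (Theorem 1). For a stable system with poles $\lambda_i$ and white errors, it follows that the determinant efficiency of OLS and TLS tends to $\prod_{i,j}(1-\lambda_i\lambda_j)$ as $L\to\infty$ (Theorem 2).

(2) For SISO systems with simple poles, we solve the weighting problem for every $P$ and every shape. Explicit weights attain the WLS covariance, unless $f-n$ and $m-n$ are both odd and some real pole fails a root test (Theorem 3). With white errors and only real poles, every nonzero pole fails this test (Theorem 4). Even then, one weighting minimizes all pole variances at once, and we compute the minima (Theorem 5). For repeated poles, the same existence criterion holds for almost every $P$, but not for every $P$ (Theorem 6).

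(3) With at least two inputs, at least two outputs and simple poles, no shape and no weights are optimal for almost every $P$. The same holds for white errors and almost every such system of order $n\ge2$ (Theorem 7).

### B. Related Work

Weighted null-space estimation goes back at least to iterative quadratic maximum likelihood [5]. It was developed for subspace fitting in [6] and for weighted null-space fitting in [7]. The optimality of WLS and the Gauss–Markov argument in Lemma 2 belong to this line of work.

The first-order analysis in Lemma 1 is also standard in substance. Hua and Sarkar [8] showed that several SVD-based pencil methods share one first-order error. The representation of a pole error through a convolution of two vectors appears in analyses of ESPRIT [9], [10]. Our contribution is to determine which convolutions the weights can produce, and to solve the resulting inverse problem.

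For one damped exponential, convergence of the unweighted variance to the Cramér–Rao bound was found in [11]. Theorem 2 treats every order. Recent work such as [12] establishes optimal error scaling for ESPRIT, whereas we ask for equality of covariances at a fixed matrix size.

For subspace identification from time series, Bauer and Ljung [13] found the best weighting within a class of algorithms and showed that its variance decreases with the horizon. Theorem 2 resembles their variance formula. Bauer [14] proved efficiency of the canonical correlation method for systems without inputs, with growing horizons. Optimal weights for the shift equation in array processing were studied in [15]. These results concern other data models.

The closest use of factorization is in [16], [17]. There, row and column weights are sought whose convolution reproduces an entire inverse covariance matrix, which is a restrictive requirement. We show that for pole estimation it is enough to factor one univariate polynomial per simple pole. To our knowledge, this construction and the obstructions below are new.

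### C. Structure

Section II collects preliminaries. Section III gives the product formula and the loss without weights. Section IV constructs optimal weights, Section V treats multivariable systems, and Section VI concludes. The proofs are in the appendices.

### D. Notations

(1) $\mathcal R(\cdot)$ is the range and $(\cdot)^\dagger$ the pseudo-inverse. "Almost every" refers to Lebesgue measure.

(2) We write $\mathbf z_k=(1,z,\dots,z^{k-1})^\top$, and likewise for other variables. A polynomial $q$ of degree less than $L$, with coefficient vector $\mathbf q$, has $\|q\|_P^2=\mathbf q^*P\mathbf q$.

(3) We put $M(s)=\operatorname{adj}(sI-A)$ and $b(s)=CM(s)B$. For a pole $\lambda$, we put $c_\lambda(z)=a(z)^2/(z-\lambda)$.

## II. Preliminaries on First-Order Errors

An algorithm has *linearization* $\Lambda$ if $\hat\alpha-\alpha=\Lambda(\hat g-g)+o_p(N^{-1/2})$. Its asymptotic covariance is then $\Lambda P\Lambda^\top$. Apart from the statements about NUSBR, this section also applies to multivariable systems, with block Hankel matrices and $\mathcal O_f,\mathcal C_m$ of rank $n$.

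### A. The Effect of the Weights

The weights determine a left inverse of $\mathcal O_f$ and a right inverse of $\mathcal C_m$:

$$X=(\mathcal O_f^\top W_1\mathcal O_f)^{-1}\mathcal O_f^\top W_1,\qquad Y=W_2\mathcal C_m^\top(\mathcal C_mW_2\mathcal C_m^\top)^{-1}. \tag{6}$$

Let $E_0,E_1$ be built from a perturbation $e$ in the same way as $H_0,H_1$ are built from $g$.

**Lemma 1.** Both (3) and (4) have the linearization $\Lambda_{X,Y}$ defined by

$$\mathbf s_n^\top\Lambda_{X,Y}\,e=-\operatorname{tr}\{M(s)X(E_1Y-E_0YA)\}. \tag{7}$$

So does (5), with $X=\mathcal O_n^{-1}$ and $W_2=W$. The weights may be replaced by consistent estimates. Every pair with $X\mathcal O_f=I$ and $\mathcal C_mY=I$ arises from some weights.

*Proof.* See Appendix A.

### B. The Benchmark

Let $J$ and $D$ be the Jacobians of $g$ and $\alpha$ with respect to $(A,B,C)$. The locally unbiased linearizations form the affine space $\mathcal U=\{\Lambda:\Lambda J=D\}$.

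**Lemma 2.**

(a) Every $\Lambda_{X,Y}$ lies in $\mathcal U$. There is a unique $\Lambda_\star\in\mathcal U$ such that, with $P_\star=\Lambda_\star P\Lambda_\star^\top$,

$$\Lambda P\Lambda^\top=P_\star+(\Lambda-\Lambda_\star)P(\Lambda-\Lambda_\star)^\top\quad\text{for all }\Lambda\in\mathcal U. \tag{8}$$

(b) If the system is SISO or has simple poles, the map $P\mapsto\Lambda_\star$ is rational and onto $\mathcal U$.

(c) For SISO systems, $\mathcal U$ is the set of linearizations of NUSBR, and $\Lambda_\star$ is that of WLS.

*Proof.* See Appendix A.

The matrix $P_\star$ is the Cramér–Rao bound for Gaussian errors with covariance $P$. We call weights *optimal* if RASBR has asymptotic covariance $P_\star$. By (8), this means $\Lambda_{X,Y}=\Lambda_\star$.

## III. Polynomial Analysis of Realization Algorithms

### A. Range-Space-Based Realization Is a Product of Polynomials

We compute modulo the characteristic polynomial, in the algebra $\mathbb A=\mathbb R[s]/(a(s))$. By minimality, $b(s)$ is invertible in $\mathbb A$. Define

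$$\Delta(z)=\frac{a(z)-a(s)}{z-s}\in\mathbb A[z],\qquad \mathcal W_k=\{w\in\mathbb A[z]:\ \deg w\le k,\ w(s)=1\},$$

and put $d=L-2n$.

**Theorem 1.** For a SISO system, the following hold.

(a) The relation

$$-b(s)\,\mathbf s_n^\top\Lambda\mathbf z_L=a(z)\Delta(z)\,w(z)\quad\text{in }\mathbb A[z] \tag{9}$$

is a bijection between $\Lambda\in\mathcal U$ and $w\in\mathcal W_d$. We call $w$ the *symbol* of $\Lambda$.

(b) The relations

$$CM(s)X\mathbf z_f=\Delta(z)\ell(z),\qquad \mathbf z_m^\top YM(s)B=\Delta(z)r(z) \tag{10}$$

are bijections between left inverses $X$ and $\ell\in\mathcal W_{f-n}$, and between right inverses $Y$ and $r\in\mathcal W_{m-n}$. The symbol of $\Lambda_{X,Y}$ is $\ell r$.

*Proof.* See Appendix B.

Thus every weighted RASBR, of any shape, agrees to first order with some NUSBR. The row weight selects one factor of the symbol, and the column weight selects the other.

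### B. The Loss Without Weighting

Let $\mathcal G_f=\mathcal O_f^\top\mathcal O_f$. Let $P_{f,L}$ be the asymptotic covariance of RASBR with identity weights. OLS and TLS both have covariance $P_{n,L}$.

**Theorem 2.** Let the system be SISO and stable, and let $P=I$. There is an invertible matrix $K$, independent of $f$, such that for every $f\ge n$,

$$\lim_{L\to\infty}P_{f,L}=K\mathcal G_f^{-1}K^\top,\qquad \lim_{L\to\infty}P_\star=K\mathcal G_\infty^{-1}K^\top. \tag{11}$$

In particular,

$$\lim_{L\to\infty}\frac{\det P_\star}{\det P_{n,L}}=\prod_{i,j=1}^n(1-\lambda_i\lambda_j). \tag{12}$$

*Proof.* See Appendix C.

These limits are taken after $N\to\infty$. The two test systems of [1] have double poles at $0.1$ and $0.9$, for which (12) is about $0.96$ and $0.0013$. By (11), the loss disappears as more rows are added. We next remove it at a fixed size.

## IV. Optimal Weighting

### A. Optimal Weighting Is a Polynomial Factorization

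Let $w_\star$ be the symbol of WLS. By Theorem 1,

$$\text{the weights are optimal}\iff \ell\,r=w_\star. \tag{13}$$

For a pole $\lambda$, let $w_\lambda$ be obtained by putting $s=\lambda$ in the coefficients of $w_\star$. Appendix D shows that

$$w_\lambda=\arg\min\{\|c_\lambda w\|_P:\ w\in\mathbb C[z],\ \deg w\le d,\ w(\lambda)=1\}. \tag{14}$$

This least-squares problem involves only $a$ and $P$. Its solution is real when $\lambda$ is real.

**Definition 1.** A pole $\lambda$ is *obstructed* at the shape $(f,m)$ if $\lambda$ is real, $f-n$ and $m-n$ are both odd, and $w_\lambda$ has degree $d$ and no real zero.

**Algorithm 1 (simple poles).**

1. Solve (14) for every pole with $\operatorname{Im}\lambda\ge0$.
2. Split the zeros of $w_\lambda$ to obtain $w_\lambda=\ell_\lambda r_\lambda$, with $\deg\ell_\lambda\le f-n$, $\deg r_\lambda\le m-n$ and $\ell_\lambda(\lambda)=r_\lambda(\lambda)=1$. Take real factors if $\lambda$ is real.
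3. Let the rows of $\bar X\in\mathbb R^{n\times f}$ be the coefficient vectors of $a(z)\ell_\lambda(z)/(z-\lambda)$. A nonreal pole contributes two rows, the real and imaginary parts. Form the columns of $\bar Y\in\mathbb R^{m\times n}$ from $r_\lambda$ in the same way.
4. Return

$$W_1=\bar X^\top\bar X+\mathcal T_f\mathcal T_f^\top,\qquad W_2=\bar Y\bar Y^\top+\mathcal T_m\mathcal T_m^\top. \tag{15}$$

**Theorem 3.** Let the system be SISO with simple poles. For every $P\succ0$ and every shape:

(a) Optimal weights exist if and only if no pole is obstructed.

(b) In that case, every choice in Step 2 gives optimal weights. Every optimal weighting has the same pair $(X,Y)$ as one of these finitely many choices.

(c) If $f-n$ or $m-n$ is even, Algorithm 1 may be run on consistent estimates of $a$ and $P$, with any measurable rule in Step 2. The resulting RASBR has asymptotic covariance $P_\star$.

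*Proof.* See Appendix D.

So, for simple poles, every shape has optimal weights when $L$ is odd or when no pole is real. Part (c) gives a two-step procedure whose first step can be OLS or TLS.

**Example 1 (Revisited).** For $f=m=3$, identity weights give $\ell=r=(1+z+z^2)/3$, with variance $\|(z-1)\ell r\|^2=2/27$. Problem (14) has the solution

$$w_1=\frac{5+8z+9z^2+8z^3+5z^4}{35}=\frac17\Big(1+\tfrac{4+\sqrt{21}}5z+z^2\Big)\Big(1+\tfrac{4-\sqrt{21}}5z+z^2\Big),$$

with variance $2/35$. The two quadratic factors give the optimal weights.

### B. The Parity Obstruction

The obstruction occurs in the simplest noise model.

**Theorem 4.** Let the system be SISO, with poles that are all real and not all zero, and let the errors be white. If $f-n$ and $m-n$ are both odd, every nonzero pole is obstructed and no weights are optimal. If the poles are also simple, optimal weights exist exactly when $(f-n)(m-n)$ is even.

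*Proof.* See Appendix D.

To measure the cost, let $\lambda$ be real and let $G$ be the Gram matrix of $z^jc_\lambda$, $0\le j\le d$, for the norm $\|\cdot\|_P$. Define

$$k(t,z)=\mathbf t_{d+1}^\top G^{-1}\mathbf z_{d+1},\qquad \varepsilon_\lambda=\min_{t\in\mathbb R\cup\{\infty\}}\frac{k(t,\lambda)^2}{k(t,t)\,k(\lambda,\lambda)}. \tag{16}$$

**Theorem 5.** Let the system be SISO with simple poles, and let $f-n$ and $m-n$ be odd. One weighting minimizes the asymptotic variances of all pole estimates simultaneously. Under this weighting, an unobstructed pole has its WLS variance, and an obstructed pole has its WLS variance divided by $1-\varepsilon_\lambda$. There are also weights that attain the covariance of WLS applied to $\hat g_0,\dots,\hat g_{L-2}$.

*Proof.* See Appendix D.

The obstruction therefore costs at most one Markov parameter.

**Example 1 (Revisited).** For $f=m=2$, we have $w_1=(3+4z+3z^2)/10$, with variance $1/5$ and no real zero. The quotient in (16) equals $\frac35+\frac{4t}{5(1+t^2)}$, so $\varepsilon_1=1/5$. The best variance is $1/4$, which identity weights attain with $\ell=r=(1+z)/2$.

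### C. Repeated Poles

**Theorem 6.** Let the system be SISO, with poles of any multiplicity.

(a) If some pole is obstructed, no weights are optimal.

(b) Suppose that $w_\lambda$ has $d$ distinct zeros for each repeated pole $\lambda$. This holds for almost every $P$. If no pole is obstructed, optimal weights exist.

(c) If there is a repeated real pole, then for some $P\succ0$ no shape with $f,m>n$ has optimal weights.

*Proof.* See Appendix D.

## V. Multivariable Systems

Let (1) have $n_u$ inputs and $n_y$ outputs, and let $g$ stack all entries of $g_0,\dots,g_{L-1}$. A shape is now any pair with $f+m=L$ for which $\mathcal O_f$ and $\mathcal C_m$ have rank $n$. The weights are arbitrary positive definite matrices of sizes $fn_y$ and $mn_u$.

The product in Theorem 1 becomes an outer product of two vector polynomials. Unlike a scalar polynomial, a matrix polynomial seldom has such a factorization.

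**Theorem 7.**

(a) Let $n_u,n_y\ge2$ and let the poles be simple. For almost every $P$, no shape has optimal weights. Moreover, for every $\kappa>0$ there is a $P\succ0$ such that $\operatorname{tr}(\Lambda_{X,Y}P\Lambda_{X,Y}^\top)\ge\kappa\operatorname{tr}P_\star$ for all shapes and weights.

(b) Let $n_u,n_y,n\ge2$ and let the errors be white. For almost every $(A,B,C)$, no shape has optimal weights.

(c) Let $n_y=1<n_u$ and let the poles be simple. The shape $f=n$ has optimal weights for every $P$. For almost every $P$, no other shape does. If $n_u=1<n_y$, the same holds with $m=n$.

*Proof.* See Appendix E.

**Remark 1.** The negative results concern the weighted algorithms (3) and (4). They do not exclude a later correction step, or a general weight on a vectorized residual as in [6]. With one output and several inputs, part (c) singles out the shape used by NUSBR.

## VI. Conclusion

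For SISO systems, weighting the range-space method amounts to choosing two polynomial factors. When the poles are simple, the zeros of the WLS symbol give all optimal choices, and parity at real poles is the only obstacle. With several inputs and outputs, the required factorization generically does not exist.

These results concern first-order errors in the characteristic polynomial. They do not compare the optimal factorizations at finite noise levels, where their conditioning may matter. We also have not determined the best attainable multivariable variance when $P_\star$ is out of reach.

## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Let $F(\hat g,X',Y')$ be the coefficient vector of the characteristic polynomial of

$$(X'\hat H_0Y')^{-1}X'\hat H_1Y'. \tag{17}$$

The map $F$ is smooth near $(g,X,Y)$. It depends on $X'$ only through its row space, and on $Y'$ only through its column space. By (2), the matrix (17) is similar to $A$ when $\hat g=g$. Hence $F(g,X',Y')=\alpha$.

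Each algorithm returns $F(\hat g,\hat X,\hat Y)$:

- For (3), take $\hat X=\hat U^\top W_1^{1/2}$ and $\hat Y=W_2^{1/2}\hat V$.
- For (4), take $\hat X=\hat U_0^\top W_1$ and $\hat Y=W_2^{1/2}\hat V\hat S^{-1}$, so that $\hat U_i=\hat H_i\hat Y$.
- For (5), take $\hat X=I$ and $\hat Y=W\hat H_0^\top$. The normal equations say that $\hat H_1\hat Y$ is the companion matrix of $\hat\alpha$ times $\hat H_0\hat Y$.

The exact Hankel matrices have rank $n$, so their leading singular subspaces are continuous in the data and the weights. After changes of basis, $(\hat X,\hat Y)\to(X,Y)$ in probability, also with consistently estimated weights. Integrating the derivative of $F$ from $g$ to $\hat g$ gives

$$\hat\alpha-\alpha=\big(\partial_gF(g,X,Y)+o_p(1)\big)(\hat g-g).$$

The derivative of (17) in the direction $e$ is $X(E_1Y-E_0YA)$. Jacobi's formula for the derivative of a determinant gives (7).

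Conversely, let a pair $(X,Y)$ be given. Choose $\Pi_1,\Pi_2\succeq0$ with kernels $\mathcal R(\mathcal O_f)$ and $\mathcal R(\mathcal C_m^\top)$. For any invertible $S_1,S_2$, put

$$W_1=(S_1X)^\top S_1X+\Pi_1,\qquad W_2=YS_2(YS_2)^\top+\Pi_2. \tag{18}$$

These are positive definite, because $X$ and $Y^\top$ are injective on the respective kernels. Also $\mathcal O_f^\top W_1=S_1^\top S_1X$ and $W_2\mathcal C_m^\top=YS_2S_2^\top$, so (6) returns $(X,Y)$. ∎

### Proof of Lemma 2

(a) The map $F(\cdot,X,Y)$ is exact on all systems near $(A,B,C)$. Differentiating gives $\Lambda_{X,Y}J=D$.

Let $\Lambda_0\in\mathcal U$, let the columns of $J_0$ be a basis of $\mathcal R(J)$, and set

$$\Lambda_\star=\Lambda_0J_0(J_0^\top P^{-1}J_0)^{-1}J_0^\top P^{-1}.$$

Then $\Lambda_\star\in\mathcal U$ and $\mathcal R(P\Lambda_\star^\top)\subset\mathcal R(J)$. These two properties imply (8), since $\Lambda-\Lambda_\star$ vanishes on $\mathcal R(J)$. Uniqueness follows from (8) and $P\succ0$.

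(b) The formula above is rational in $P$. Since $A$ is similar to a companion matrix, $D$ has full row rank. Hence $R=JD^\dagger$ satisfies $\Lambda R=I$ for all $\Lambda\in\mathcal U$. Given $\Lambda_0\in\mathcal U$, let $\Pi$ be the orthogonal projection onto its kernel, and put

$$P_t=RR^\top+t\Pi,\qquad t>0. \tag{19}$$

Then $P_t\succ0$ and $P_t\Lambda_0^\top=R$. Thus $\Lambda_\star=\Lambda_0$ for the covariance $P_t$.

(c) Put $H=\mathcal O_n\mathcal C_{L-n}$. If $\Lambda\in\mathcal U$, varying $B$ shows that $\Lambda\mathcal O_L=0$. So $\Lambda=-Z^\top\mathcal T_L^\top$ for some $Z$. Differentiating $\mathcal T_L^\top g=0$ gives $\mathcal T_L^\top J=-H^\top D$. Therefore

$$\mathcal U=\{-Z^\top\mathcal T_L^\top:\ HZ=I\}.$$

The normal equations of (5) give $Z=WH^\top(HWH^\top)^{-1}=Y\mathcal O_n^{-1}$. By Lemma 1, this runs through all right inverses of $H$. By the Gauss–Markov theorem, WLS minimizes $Z^\top(\mathcal T_L^\top P\mathcal T_L)Z$ among them. Its linearization is therefore $\Lambda_\star$. ∎

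## Appendix B. Proof of Theorem 1

We work over $\mathbb A$ and write $M=M(s)$. The Cayley–Hamilton theorem gives

$$M=\Delta(A),\qquad AM=MA=sM,\qquad (z-s)\Delta(z)=a(z). \tag{20}$$

Moreover,

$$MBCM=b(s)M. \tag{21}$$

Indeed, both sides map $A^jB$ to $s^jb(s)MB$, and the vectors $A^jB$ span $\mathbb R^n$.

Put $\xi(z)=CMX\mathbf z_f$. By observability, the $n$ coefficient rows of $CM(s)$ form a basis. Hence $X\mapsto\xi$ is a bijection from $\mathbb R^{n\times f}$ onto the polynomials in $\mathbb A[z]$ of degree less than $f$.

Since $C\xi(A)=CMX\mathcal O_f$, the condition $X\mathcal O_f=I$ is equivalent to $C(\xi-\Delta)(A)=0$. By observability, this says that $a(z)$ divides $\xi-\Delta$. Thus the left inverses correspond to

$$\xi=\Delta+a(z)h=\Delta\cdot\big(1+(z-s)h\big),\qquad \deg h<f-n.$$

The last factor runs exactly once through $\mathcal W_{f-n}$. Transposition gives the corresponding statement for $\eta(z)=\mathbf z_m^\top YMB$.

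Now take $e=\mathbf z_L$ in (7). Then $E_0=\mathbf z_f\mathbf z_m^\top$ and $E_1=zE_0$. By (20) and (21),

$$-b(s)\,\mathbf s_n^\top\Lambda_{X,Y}\mathbf z_L=b(s)\,\mathbf z_m^\top Y(zI-A)MX\mathbf z_f=(z-s)\,\xi\eta=a(z)\Delta\,\ell r. \tag{22}$$

For $f=n$, we have $\ell=1$, and $r$ runs through $\mathcal W_d$. By Lemma 2(c), the linearizations then run through $\mathcal U$. The correspondence (9) is one-to-one because $b(s)$ is invertible and $a\Delta$ is monic. This proves (a), and (22) completes (b). ∎

## Appendix C. Proof of Theorem 2

Let $a^\#(z)=\det(I-zA)$ and $\Theta=a/a^\#$. By stability, $a^\#(s)$ is invertible in $\mathbb A$. The function $\Theta$ is analytic on the closed unit disc and has modulus one on the circle. Multiplication by $\Theta$ therefore preserves inner products of coefficient sequences.

As $m\to\infty$, the matrix $Y=\mathcal C_m^\top(\mathcal C_m\mathcal C_m^\top)^{-1}$, padded with zeros, converges in the square-summable norm. The limit of $\eta$ has the form $\nu(z)/a^\#(z)$ with $\nu\in\mathbb A[z]$ and $\deg\nu<n$. The right-inverse property gives $\eta(A)B=MB$ in the limit. Hence

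$$\nu(A)B=a^\#(A)MB=a^\#(s)\Delta(A)B.$$

Controllability yields $\nu=a^\#(s)\Delta$. So (22) converges to $a^\#(s)\Theta(z)\xi(z)$.

Let $K$ map $x\in\mathbb R^n$ to the coefficient vector of $-a^\#(s)b(s)^{-1}CMx\in\mathbb A$. This map is invertible, and we have shown that $\Lambda_{X,Y}\mathbf z_L\to\Theta(z)KX\mathbf z_f$. Consequently,

$$P_{f,L}\to KXX^\top K^\top=K\mathcal G_f^{-1}K^\top.$$

For WLS, the polynomial $a^\#(z)w_\star(z)/a^\#(s)$ lies in $\mathcal W_{L-n}$. Through (10), it corresponds to a left inverse $\tilde X$ of $\mathcal O_L$. By (9), $\Lambda_\star\mathbf z_L=\Theta(z)K\tilde X\mathbf z_L$. Every left inverse satisfies $\tilde X\tilde X^\top\succeq\mathcal G_L^{-1}$, so

$$K\mathcal G_L^{-1}K^\top\preceq P_\star\preceq P_{f,L}.$$

Letting $L\to\infty$ and then $f\to\infty$ proves (11).

The limit in (12) is thus $\det\mathcal G_n/\det\mathcal G_\infty$. For simple poles, use complex modal coordinates with $C=(1,\dots,1)$, and put $V=\prod_{i<j}(\lambda_j-\lambda_i)$. Then $\det\mathcal G_n=V^2$, and Cauchy's determinant formula gives

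$$\det\mathcal G_\infty=\det\Big(\frac1{1-\lambda_i\lambda_j}\Big)=\frac{V^2}{\prod_{i,j}(1-\lambda_i\lambda_j)}.$$

The ratio is independent of coordinates and continuous in the system. This proves (12) for repeated poles as well. ∎

## Appendix D. Proofs of Theorems 3–6

### Auxiliary Results

Write $w|_\lambda$ for a symbol with $s=\lambda$ substituted in its coefficients. By (9), the estimated characteristic polynomial, evaluated at $\lambda$, has asymptotic variance

$$\|c_\lambda\,w|_\lambda\|_P^2\,/\,|b(\lambda)|^2. \tag{23}$$

For a simple pole, the variance of the pole estimate is (23) divided by $|a'(\lambda)|^2$.

As $w$ runs through $\mathcal W_d$, the polynomial $w|_\lambda$ runs through all polynomials of degree at most $d$ that equal one at $\lambda$. Their coefficients are real if $\lambda$ is real, and complex otherwise. By (8), $w_\star$ minimizes (23). For real $\lambda$, discarding imaginary parts cannot increase the norm. This proves (14).

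### Proof of Theorem 3

For simple poles, evaluation at the poles with $\operatorname{Im}\lambda\ge0$ identifies $\mathbb A$ with a product of copies of $\mathbb R$ and $\mathbb C$. So (13) separates into the factorizations of Step 2. By Lemma 3, they all exist exactly when no pole is obstructed. Together with Lemma 1 and Theorem 1, this proves (a).

A nonzero polynomial has finitely many divisors up to scale, and Step 2 fixes the scale. Each choice determines $(\ell,r)$, and hence $(X,Y)$. Evaluating (10) at the poles shows that $\bar X=S_1X$ and $\bar Y=YS_2$ with $S_1,S_2$ invertible. The kernels of $\mathcal T_f^\top$ and $\mathcal T_m^\top$ are $\mathcal R(\mathcal O_f)$ and $\mathcal R(\mathcal C_m^\top)$. Thus (15) has the form (18), which proves (b).

For (c), let $(\tilde a,\tilde P)\to(a,P)$. Eventually the estimated poles are simple and have the same pattern of real poles and conjugate pairs. The solutions of (14) converge, and Step 2 is possible by Lemma 3.

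The chosen factors stay bounded. Indeed, compactness gives $\|\ell\|\|r\|\le c\|\ell r\|$ for polynomials of bounded degree, while the normalization bounds both norms away from zero. Every limit point of the factors is therefore a valid choice for the true $(a,P)$.

It follows that the distance from the computed weights to the finite set in (b) tends to zero in probability. Partition the sample space according to the nearest member of that set, and apply Lemma 1 on each part. The linearization is $\Lambda_\star$ on every part. ∎

### Proof of Theorem 4

Fix a nonzero pole $\lambda$. Remove all factors $z$ from $a$ to obtain $\tilde a$. Put $k=2\deg\tilde a$ and $c=\tilde a^2/(z-\lambda)$.

For white errors, multiplication by $z$ preserves the norm. Hence $w_\lambda$ minimizes $\|cw\|$ subject to $w(\lambda)=1$ and $\deg w\le d$. The normal equations are

$$\langle cw_\lambda,\ z^j\tilde a^2\rangle=0,\qquad 0\le j<d.$$

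This inner product is the coefficient of $z^{k+j}$ in

$$\Phi(z)=c(z)\,w_\lambda(z)\,z^k\tilde a(1/z)^2.$$

So $\Phi$ involves only the $2k$ exponents

$$0,\dots,k-1,\qquad k+d,\dots,2k+d-1.$$

Since $d$ is even, these alternate in parity. By Lemma 4, $\Phi$ has at most $2k-1$ nonzero real zeros.

The factors $c$ and $z^k\tilde a(1/z)^2$ already supply $2k-1$ such zeros, so $w_\lambda$ has none. Neither the first nor the last exponent can be absent, because Lemma 4 would then allow only $2k-2$ zeros. Hence $w_\lambda(0)\ne0$ and $\deg w_\lambda=d$, and $\lambda$ is obstructed.

Optimal weights would give a real factorization of $w_\lambda$ by (13), contrary to Lemma 3. The final assertion follows from Theorem 3. ∎

### Proof of Theorem 5

The factors at different poles with $\operatorname{Im}\lambda\ge0$ can be chosen independently. By (23), each pole variance depends only on its own factors. At an unobstructed pole, we factor $w_\lambda$.

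At an obstructed pole, Lemma 3 shows that the attainable products are exactly the normalized real polynomials with a zero $t\in\mathbb R\cup\{\infty\}$. A zero at infinity means that the degree is less than $d$. Lagrange multipliers give, for $t\ne\lambda$,

$$\min\{\|c_\lambda w\|_P^2:\ w(\lambda)=1,\ w(t)=0\}=\Big(k(\lambda,\lambda)-\frac{k(t,\lambda)^2}{k(t,t)}\Big)^{-1}.$$

Without the second constraint, the minimum is $1/k(\lambda,\lambda)$. The quotient in (16) is continuous on $\mathbb R\cup\{\infty\}$ and less than one for $t\ne\lambda$. Minimizing over $t$ gives the stated variance.

Finally, WLS based on the first $L-1$ estimates has a symbol in $\mathcal W_{d-1}$. By Lemma 3, this symbol factors with the required degrees at every pole. ∎

### Proof of Theorem 6

(a) Evaluate (13) at the obstructed pole and apply Lemma 3.

(b) The algebra $\mathbb A$ is a product of local rings, one for each real pole or conjugate pair. Their maximal ideals are nilpotent, and their residue fields are $\mathbb R$ or $\mathbb C$. Lemma 3 gives a factorization over each residue field, which suffices at simple poles.

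At a repeated pole, the factors are coprime and the leading coefficient of $w_\star$ is a unit. Lemma 5 lifts the factorization to the local ring. Combining the components gives $w_\star=\ell r$ in $\mathbb A[z]$. Since $\ell(s)r(s)=1$, rescaling makes both values equal to one.

The product of the discriminant of $w_\lambda$ and its coefficient of $z^d$ is rational in $P$. By Lemma 2(b) and Theorem 1(a), it is not identically zero. It is therefore nonzero for almost every $P$.

(c) Let $\lambda$ be a repeated real pole. For large real $t$, the denominator of

$$w(z)=\frac{(z-t)^d+s-\lambda}{(s-t)^d+s-\lambda}$$

is invertible in $\mathbb A$. Thus $w\in\mathcal W_d$, and $w=w_\star$ for some $P$ by Lemma 2(b).

Suppose that $w=\ell r$ for a shape with $f,m>n$. At $s=\lambda$, both factors are multiples of positive powers of $z-t$. Hence $\ell(t),r(t)\in(s-\lambda)\mathbb A$, and so $w(t)\in(s-\lambda)^2\mathbb A$. But $w(t)$ is a unit times $s-\lambda$, and $(s-\lambda)^2$ divides $a(s)$. This is a contradiction. ∎

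## Appendix E. Proof of Theorem 7

### Auxiliary Results

For $\Lambda\in\mathcal U$ and a simple pole $\lambda$, write the first-order pole error as

$$-\boldsymbol\lambda_n^\top\Lambda e/a'(\lambda)=\sum_{j<L}\operatorname{tr}(Q_j^\top e_j),\qquad Q^\lambda(z)=\sum_{j<L}Q_jz^j.$$

Let $\phi$ and $\psi$ be right and left eigenvectors with $\psi\phi=1$. Then $M(\lambda)=a'(\lambda)\phi\psi$. By (7), the pole error of RASBR is $\psi X(E_1-\lambda E_0)Y\phi$. Hence

$$Q^\lambda(z)=(z-\lambda)\,\xi(z)\,\eta(z)^\top,\qquad \deg\xi<f,\quad\deg\eta<m, \tag{24}$$

where the vector polynomials $\xi$ and $\eta$ collect the blocks of $\psi X$ and $Y\phi$.

We also use the following consequence of Lemma 2(b).

(∗) If a polynomial $\pi$ is not identically zero on $\mathcal U$, then $\pi(\Lambda_\star)\ne0$ for almost every $P$.

### Proof of (a)

Fix a pole $\lambda$, and let $\pi(\Lambda)$ be the leading $2\times2$ minor of $Q_{L-1}$. By (24), $\pi(\Lambda_{X,Y})=0$ for all shapes and weights.

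For a real matrix $E$, consider the functional of $e$ with generating polynomial $z^{d-1}a(z)^2E$. On the Markov parameters of $(A',B',C')$, it takes the value $\operatorname{tr}(E^\top C'A'^{\,d-1}a(A')^2B')$. This vanishes to second order at $(A,B,C)$, so the functional annihilates $\mathcal R(J)$.

Adding this functional to the first row of $\Lambda$ preserves $\mathcal U$ and changes $Q_{L-1}$ by $-E/a'(\lambda)$. So $\pi$ is not identically zero on $\mathcal U$, and (∗) proves the first claim.

For the second claim, choose $\Lambda_0\in\mathcal U$ with $\pi(\Lambda_0)\ne0$ and use the covariance (19). Then $P_\star=I$. Since $(\Lambda-\Lambda_0)R=0$, identity (8) becomes

$$\Lambda P_t\Lambda^\top=I+t\,(\Lambda-\Lambda_0)P_1(\Lambda-\Lambda_0)^\top.$$

The zero set of $\pi$ has positive distance from $\Lambda_0$. The trace therefore tends to infinity with $t$, uniformly over shapes and weights.

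### Proof of (b)

We first show that $J$ has constant rank on minimal systems. Suppose that a perturbation lies in its kernel. Differentiating $\mathcal O_n\mathcal C_n$ gives $\delta\mathcal O_n=\mathcal O_nT$ and $\delta\mathcal C_n=-T\mathcal C_n$ for a unique $T$. Differentiating $\mathcal O_nA\mathcal C_n$ then gives

$$(\delta A,\delta B,\delta C)=(AT-TA,\,-TB,\,CT).$$

Conversely, all such perturbations lie in the kernel, which thus has dimension $n^2$.

For white errors, $\Lambda_\star=DJ^\dagger$. By Lemma 6, this is rational in $(A,B,C)$ and defined on all minimal systems. Let $\mu(s)$ be the leading $2\times2$ minor of the block of $\mathbf s_n^\top\Lambda_\star$ that acts on $e_{L-1}$.

If the poles are simple and optimal weights exist, (24) shows that $a$ divides $\mu$. The remainder of $\mu$ modulo $a$ is rational in $(A,B,C)$, and almost every system is minimal with simple poles. It therefore suffices to find one minimal system for which $\mu$ is nonzero at a pole.

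Let $\mathbf 1=(1,1,0,\dots,0)^\top$ in the input and output spaces. Take the parallel connection of two systems:

- the first-order system with Markov parameters $g_j=\mathbf 1\mathbf 1^\top$;
- a pure delay of order $n-1$ from input 2 to output 2.

Their spectra are disjoint. The connection is therefore minimal, and every perturbation of $A$ is block diagonal up to a change of basis. So $\mathcal R(J)$ is spanned by:

1. the sequence $j\mathbf 1\mathbf 1^\top$, which moves the pole $1$ at unit speed;
2. the constant sequences $\mathbf 1x^\top+y\mathbf 1^\top$;
3. arbitrary sequences supported in row 2 or column 2 at lags $j<n-1$, and in entry $(2,2)$ at lags $j<2n-2$.

Directions of types 2 and 3 leave the pole $1$ fixed.

For $p,q\in\{1,2\}$, put $\tau_{pq}=(p+q-2)(n-1)$ and define

$$\tilde Q_j(p,q)=j-\tfrac12(L-1+\tau_{pq}),\qquad \tau_{pq}\le j\le L-1,$$

with all other entries zero. Since $\tau_{pq}$ is a function of $p$ plus a function of $q$, we have $\tilde Q\in\mathcal R(J)$.

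Each entry of $\tilde Q$ sums to zero over $j$, and $\tilde Q$ vanishes at the positions of type 3. So $\tilde Q$ is orthogonal to types 2 and 3. Its inner product with type 1 is $\|\tilde Q\|^2$. Thus $\tilde Q/\|\tilde Q\|^2$ is the unique element of $\mathcal R(J)$ that represents the change in the pole $1$. It is therefore the pole functional of $\Lambda_\star$.

The leading minor of $\tilde Q_{L-1}$ is

$$\frac14\det\begin{bmatrix}L-1&L-n\\ L-n&L-2n+1\end{bmatrix}=-\frac{(n-1)^2}{4}\ne0.$$

Hence $\mu(1)\ne0$.

### Proof of (c)

Let $n_y=1$. Normalize the eigenvectors by $C\phi_i=1$, and put $\beta_i^\top=\psi_iB$. Then $g_j=\sum_i\lambda_i^j\beta_i^\top$. Differentiating with respect to $\beta_i$ and $\lambda_i$ shows that $\Lambda\in\mathcal U$ exactly when, for all $k$ and $i$,

$$Q^{\lambda_k}(z)=\frac{a(z)}{a'(\lambda_k)}\,\eta_k(z)^\top,\qquad \deg\eta_k<L-n,\qquad \beta_i^\top\eta_k(\lambda_i)=\delta_{ik}. \tag{25}$$

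These conditions say that the coefficients of $\eta_k$ form $Y\phi_k$ for a right inverse $Y$ of $\mathcal C_{L-n}$. Conjugate symmetry makes $Y$ real.

In (24) for the pole $\lambda_k$, the identity $X\mathcal O_f=I$ gives $\xi(\lambda_i)=\delta_{ik}$. For $f=n$, this forces $(z-\lambda_k)\xi=a/a'(\lambda_k)$. So this shape attains every element of $\mathcal U$, including $\Lambda_\star$.

For $f>n$, the same conditions give $\eta_1=\ell\eta$, with $\ell$ scalar and $\deg\eta<m$. If $\ell$ is nonconstant, the entries of $\eta_1$ have a common zero. If $\ell$ is constant, then $\deg\eta_1<L-n-1$, which is a common zero at infinity.

Having a common zero in $\mathbb C\cup\{\infty\}$ is an algebraic condition, given by resultants. A polynomial that vanishes on $\mathcal U$ also vanishes on its complexification. By (∗), it therefore suffices to find one complex $\eta_1$ that satisfies (25) and has no such zero.

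Since $n_u\ge2$, interpolation gives a polynomial $\zeta$ of degree less than $n$ with $\beta_i^\top\zeta(\lambda_i)=\delta_{i1}$ and $\zeta(\lambda_i)\ne0$ for every $i$. Put $h(z)=a(z)(z-\lambda_1)^{d-1}$. Choose $v\in\mathbb C^{n_u}\setminus\{0\}$ outside the curve $z\mapsto-\zeta(z)/h(z)$. Then $\eta_1=\zeta+hv$ has degree $L-n-1$, satisfies (25), and has no zero.

The case $n_u=1$ follows by transposing the system, which exchanges the roles of $X$ and $Y^\top$ in (7). ∎

## Appendix F. Technical Lemmas

**Lemma 3.** A nonzero complex polynomial $w$ of degree at most $d_1+d_2$ is a product of polynomials of degrees at most $d_1$ and $d_2$. For real $w$, real factors fail to exist exactly when $d_1$ and $d_2$ are odd, $\deg w=d_1+d_2$, and $w$ has no real zero.

*Proof.* Regard $w$ as a binary form of degree $d_1+d_2$. Over $\mathbb C$, it splits into linear factors. Over $\mathbb R$, it splits into linear and quadratic factors, so it has divisors of every even degree up to its own. It has divisors of every odd degree in this range if it has a real linear factor, and none otherwise. ∎

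**Lemma 4 (Descartes' rule).** A nonzero real polynomial $\Phi$ that involves only exponents $j_1<\dots<j_k$ of alternating parity has at most $k-1$ nonzero real zeros, counted with multiplicity.

*Proof.* By Descartes' rule of signs, the number of such zeros is at most the total number of sign changes in $\Phi(z)$ and $\Phi(-z)$. Replacing zero coefficients at the listed exponents by nonzero ones cannot lower this total. Each adjacent pair of exponents then contributes exactly one sign change. ∎

**Lemma 5 (Hensel's lemma, [18, Th. 8.3]).** Let a commutative local ring have a nilpotent maximal ideal. If a monic polynomial over this ring reduces to a product of two coprime monic polynomials over the residue field, then the factorization lifts to monic factors of the same degrees.

**Lemma 6 ([19]).** On real matrices of a fixed size and rank, the pseudo-inverse is a rational function of the entries whose denominator does not vanish.
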